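# Adaptive polyhedron design and optimal approximation accuracy for distributed robust games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone game on a network whose coupled constraint must hold for all parameters in private, general convex sets. Xu, Chen and Qi replace these sets by fixed inscribed polyhedrons and bound the resulting error $\varepsilon$ through Hausdorff distances. In dimension $n$, fixed polyhedrons can require order $\varepsilon^{-(n-1)/2}$ vertices. We give a local rule by which each player renews its polyhedron while the equilibrium is being sought. The resulting distributed algorithm returns an $\varepsilon$-generalized Nash equilibrium that satisfies the uncertain constraint exactly. Every player samples $O(n\ln(1/\varepsilon))$ boundary points and keeps only $O(n\ln(n+1))$ of them at a time. The number of players and the network enter only inside the logarithm, and no curvature or strong monotonicity is needed. A lower bound shows that this number of samples is optimal among deterministic methods, up to a constant factor.

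**Keywords.** Robust game; distributed algorithm; inscribed polyhedron; $\varepsilon$-generalized Nash equilibrium; oracle complexity.

## 1 Introduction

Self-interested agents in power and communication networks often draw on a common resource. Their feasible actions are then linked by a coupled constraint, and the appropriate solution concept is the generalized Nash equilibrium (GNE) [1]. When the constraint is known exactly, a GNE can be found through exchanges between neighbors, for example by projected dynamics [2] or operator splitting [3].

In practice the coefficients of the constraint are seldom known exactly. Robust game theory [4] asks for decisions that remain valid in the worst case. Distributed algorithms for uncertain coupled constraints were developed in [5], for polyhedral uncertainty in [6], and recently for Wardrop equilibria of congestion games in [7].

General convex parameter sets are harder, since they may have no explicit description. Xu, Chen and Qi [8] approximate them in advance by inscribed polyhedrons. Their main theorem states that the approximate game yields an $\varepsilon$-GNE. It bounds $\varepsilon$ by a composition of unspecified class-$\mathcal K$ functions, evaluated at a quantity of order $\sum_i q_i\sqrt{h_i}$. Here $q_i$ is the number of facets and $h_i$ is the Hausdorff error of player $i$. For a ball in $\mathbb R^n$, a polyhedron with $v$ vertices or $v$ facets has error at least $c_nv^{-2/(n-1)}$ [9]. Hence that quantity need not tend to zero. Section 6 shows that the polynomial barrier belongs to fixed polyhedrons themselves, whatever the analysis.

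An alternative is to choose the vertices adaptively. Cutting-set methods do so in centralized [10] and distributed [11] optimization, and online learning gives further methods [12]. These works do not bound the number of scenarios logarithmically. Cutting-plane methods for monotone problems [13] depend logarithmically on $1/\varepsilon$, but they work in the joint space of all $N$ players, and their step count grows at least linearly in $Nn$.

The closest result is due to Dong, Jiang, Lee, Padmanabhan and Ye [14]. They minimize a sum of $N$ convex functions of $n$ variables each with $O(Nn\ln(Nn/\varepsilon))$ oracle calls in total. Their method is centralized and needs a common objective. They suggest regarding the cost as roughly $n$ calls per function, but their theorem bounds only the sum, so one component may bear almost all of it.

This paper improves the main theorem of [8] under the same structural assumptions, with an optimal bound for each individual player.

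- The error decays exponentially in $v/n$, where $v$ bounds the number of boundary points sampled by any one player. The output is feasible for every value of the parameters.
- The polyhedrons in use have $O(n\ln(n+1))$ vertices, however small $\varepsilon$ is.
- The renewal rule is local. It samples $O(n\ln T)$ points in $T$ rounds, whatever the costs are and whatever the other players do.
- No deterministic method, even a centralized one, improves the order $n\ln(1/\varepsilon)$.

As in the construction discussed in [8], boundary points are obtained by maximizing linear functions over the parameter set. The difference is that we do this during the run.

Several ingredients are known. Cuts through a center of gravity are classical (see [15]), and paired inner and outer approximations appear in [14]. We also use continuous exponential weights [16], the passage from a set to the cone over it [17], the characteristic function of a cone [18], and a quantitative Helly theorem [19]. The lower bound adapts the resisting oracle of Nemirovski and Yudin [20]. Our contribution is to combine these into a substitute for the worst-case parameter that needs few samples on every input sequence (Theorem 4.2).

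Section 2 collects preliminaries and Section 3 states the problem. Section 4 designs the algorithm, Section 5 analyzes its accuracy, and Section 6 compares it with fixed polyhedrons. Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$, $\Pi_S$ the projection onto a closed convex set $S$, and $[a]^+=\max\{a,0\}$. The support function of a nonempty compact set $M$ is $s_M(x)=\max_{\omega\in M}\omega^\top x$.

A map $F$ is monotone if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$, and strictly monotone if the inequality is strict for $x\ne y$. It is $\nu$-strongly monotone if the left side is at least $\nu\|x-y\|^2$. The problem $\mathrm{VI}(S,F)$ asks for $x\in S$ with $F(x)^\top(y-x)\ge0$ for all $y\in S$. If $S$ is nonempty, compact and convex, and $F$ is continuous and strictly monotone, there is exactly one solution [1].

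A nonzero linear function of a random vector with log-concave density again has a log-concave density. We write $\operatorname{sd}$ for the standard deviation.

**Lemma 2.1** ([21, Section 5]). *Let $Y$ be a real random variable with a log-concave density.*

(i) $\Pr\{Y\ge \mathbb EY+\delta\operatorname{sd}(Y)\}\ge 1/e-\delta$ *for every $\delta\ge0$.*

(ii) *If $Y\ge0$, then $\mathbb EY^k\le k!\,(\mathbb EY)^k$ for every integer $k\ge1$.*

Part (i) combines Grünbaum's inequality $\Pr\{Y\ge\mathbb EY\}\ge1/e$ with the bound $1/\operatorname{sd}(Y)$ on the density.

**Lemma 2.2** (Naszódi [19]). *Suppose finitely many closed convex sets in $\mathbb R^d$ have an intersection of finite positive volume $V$. Then at most $2d$ of them have an intersection of volume at most $e^{d+1}d^{2d+1/2}V$. For $d\ge5$, this is at most $d^{3d}V$.*

Players communicate over an undirected graph with weights $a_{ij}\ge0$ and Laplacian $L$. If the graph is connected, the image of $L$ is the orthogonal complement of $\mathbf 1$.

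## 3 Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Theta_i\subset\mathbb R^n$ to minimize $J_i(x_i,x_{-i})$. The constraint $\sum_i\omega_i^\top x_i\le b$ must hold for all $\omega_i\in\mathcal M_i$. With $\Theta=\prod_i\Theta_i$, the feasible set in the worst case is

$$
\mathcal X(\mathcal M)=\Big\{x\in\Theta:\ \sum_{i=1}^N s_{\mathcal M_i}(x_i)\le b\Big\}.
$$

For polyhedrons $\mathcal P_i\subseteq\mathcal M_i$, define $\mathcal X(\mathcal P)\supseteq\mathcal X(\mathcal M)$ in the same way. Let $F(x)=\operatorname{col}\{\nabla_{x_i}J_i(x)\}_{i=1}^N$. When unique, the solutions of $\mathrm{VI}(\mathcal X(\mathcal M),F)$ and $\mathrm{VI}(\mathcal X(\mathcal P),F)$ are denoted by $x^*(\mathcal M)$ and $x^*(\mathcal P)$. They are the variational GNEs of the original and approximate games.

**Definition 3.1.** A profile $x$ is an *$\varepsilon$-GNE* if $x\in\mathcal X(\mathcal M)$ and
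$$J_i(x)\le J_i(y_i,x_{-i})+\varepsilon\quad\text{for all } i \text{ and all } y_i \text{ with }(y_i,x_{-i})\in\mathcal X(\mathcal M).$$

Unlike the definition in [8], this one requires $x$ itself to be feasible.

Player $i$ knows $\Theta_i$, $J_i$ and a share $b_i$, where $\sum_ib_i=b$. As in [8], it observes the actions on which its cost depends. It accesses $\mathcal M_i$ only through an *oracle* which, given $y\ne0$, returns some maximizer of $\omega^\top y$ over $\mathcal M_i$. Thus one call samples one boundary point.

**Assumption 3.1.**

- The sets $\Theta_i,\mathcal M_i\subseteq\mathbb B$ are nonempty, compact and convex, and $|b_i|\le1$. For some $\gamma\in(0,1]$ there is $x^\circ\in\Theta$ with $\sum_is_{\mathcal M_i}(x_i^\circ)\le b-N\gamma$.
- Each $J_i$ is differentiable in $x_i$, with $\|\nabla_{x_i}J_i\|\le1$ on $\Theta$. The map $F$ is continuous and monotone on $\Theta$.
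- The graph is connected, and the nonzero eigenvalues of $L$ lie in $[1/\chi,1]$ for some $\chi\ge1$.

**Remark 3.1.** The unit bounds are a normalization. A game satisfying the assumptions of [8] takes this form after rescaling actions, parameters, costs and edge weights. The players know the scales and the numbers $\gamma,\chi$, but need not know $x^\circ$. Strict monotonicity, assumed throughout [8], is used here only to estimate distances.

## 4 Algorithm Design

A primal–dual method with action $x_i$ and multiplier $\lambda_i$ needs two quantities in every round: $s_{\mathcal M_i}(x_i)$, and $\lambda_i\omega_i$ for a worst-case parameter $\omega_i$. We replace them by estimates $\bar\tau_i$ and $\bar w_i$ that rarely require the oracle. The index $i$ is dropped while these estimates are described.

The player keeps an inscribed polyhedron $\mathcal P\subseteq\mathcal M$, stored as a list of points. It also keeps an outer set $\mathcal Q\supseteq\mathcal M$, the intersection of $2\mathbb B$ with a list of half-spaces. Put $d=2n+3$. For $z=(y,\tau,w,\mu)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb R=\mathbb R^{d-1}$, define

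$$
\begin{aligned}
Z_0&=\{z:\ \|y\|\le1,\ |\tau|\le2,\ 0\le\mu\le1,\ \|w\|\le2\mu\},\\
Z(\mathcal P,\mathcal Q)&=\{z\in Z_0:\ \tau\ge s_{\mathcal P}(y),\ w\in\mu\mathcal Q\}.
\end{aligned}
$$

Each stored point and each stored half-space imposes one linear inequality on $z$.

For a convex body $Z\subseteq Z_0$, let $C(Z)=\{u=(r,rz):r\ge0,\ z\in Z\}\subset\mathbb R^d$. If $\varphi$ is affine, then $r\varphi(z)$ is linear in $u$. Since $du=r^{d-1}dr\,dz$, the potential

$$
V(Z,\varphi)=\int_{C(Z)}e^{-r\varphi(z)}\,du
$$

satisfies

$$
V(Z,\varphi)=(d-1)!\int_Z\varphi(z)^{-d}dz=d!\,\operatorname{vol}\{u\in C(Z):r\varphi(z)\le1\}. \tag{1}
$$

Here $\varphi^{-d}$ is read as $+\infty$ wherever $\varphi\le0$. In particular, $V(Z,\varphi)<\infty$ implies $\varphi\ge0$ on $Z$.

When $V$ is finite, give $u$ the log-concave density $e^{-r\varphi(z)}/V$ on $C(Z)$. A pair $(\beta,\bar z)\in(0,\infty)\times Z$ is a *$\delta$-center* of $(Z,\varphi)$ if

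$$
\big|\beta\ell(\bar z)-\mathbb E[r\ell(z)]\big|\le\delta\operatorname{sd}(r\ell(z))\quad\text{for every affine }\ell. \tag{2}
$$

The exact mean $\mathbb Eu=(\beta,\beta\bar z)$ always gives such a pair. The next lemma describes the three operations used by the algorithm.

**Lemma 4.1.** *Let $V=V(Z,\varphi)<\infty$, and let $(\beta,\bar z)$ be a $\delta$-center with $\delta\le1/10$.*

(i) *If $\ell$ is affine and $\ell(\bar z)>0$, then $V(Z\cap\{\ell\le0\},\varphi)\le\frac34V$.*

(ii) *If $\ell$ is affine, $\ell(\bar z)=0$, $|\ell|\le1$ on $Z$, and $a=\min\{2,32\beta\}$, then*
$$V(Z,\varphi-\ell+a+2\delta)\le e^{-a^2/250}\,V.$$

(iii) *Suppose $Z$ is the intersection of a convex body with finitely many half-spaces. Then all but at most $2d$ of the half-spaces can be discarded while $V$ grows by a factor of at most $d^{3d}$.*

Fix the number of rounds $T\ge1$, and set

$$
H=(3n+4)\ln(20T),\qquad E=\frac{23\chi+230\sqrt H}{\sqrt T}, \tag{3}
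$$

$$
\delta=\frac1{10T},\qquad \alpha=\frac{\chi}{\sqrt T},\qquad \kappa=\frac\gamma8,\qquad \Delta=2E,\qquad K=\lceil24d\ln d\rceil.
$$

**Algorithm 1** (for each player $i$)

*Initialization.* Choose $x_i^1\in\Theta_i$ and set $\lambda_i^1=\zeta_i^1=0$. Obtain a point $\omega_i^0$ from one oracle call. Set $\mathcal P_i=\{\omega_i^0\}$, $\mathcal Q_i=2\mathbb B$ and $\varphi_i\equiv1$.

For $t=1,\dots,T$, perform the following steps.

1. *Polyhedron renewal.* Take a $\delta$-center $(\beta,\bar z)$ of $(Z(\mathcal P_i,\mathcal Q_i),\varphi_i)$, and write $\bar z=(\bar y,\bar\tau,\bar w,\bar\mu)$. If
$$\bar w^\top\bar y\le\bar\mu(\bar\tau+\delta), \tag{4}$$
set $\bar w_i^t=\bar w$ and $\bar\tau_i^t=\bar\tau$, and go to Step 2.

   Otherwise, call the oracle at $\bar y$ and receive $\omega$. Add $\omega$ to $\mathcal P_i$, and intersect $\mathcal Q_i$ with $\{\omega':\bar y^\top\omega'\le\bar y^\top\omega+\delta\}$. After every $K$th such call, counted over the whole run, shorten the two lists by Lemma 4.1(iii), always keeping $\omega_i^0$. Repeat Step 1.

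2. *Weight renewal.* Put $a=\min\{2,32\beta\}$ and
$$\ell(z)=\tfrac1{14}\big[(w-\bar w)^\top x_i^t-\lambda_i^t(\tau-\bar\tau)+\bar w^\top(y-\bar y)-\bar\tau(\mu-\bar\mu)\big].$$
Replace $\varphi_i$ by $\varphi_i-\ell+a+2\delta$.

3. *Dynamics renewal.*
$$
\begin{aligned}
x_i^{t+1}&=\Pi_{\Theta_i}\big(x_i^t-\alpha(\kappa\nabla_{x_i}J_i(x^t)+\bar w_i^t)\big),\\
\lambda_i^{t+1}&=\Pi_{[0,1]}\Big(\lambda_i^t+\alpha\big(\bar\tau_i^t-b_i+\Delta-\textstyle\sum_ja_{ij}(\zeta_i^t-\zeta_j^t)\big)\Big),\\
\zeta_i^{t+1}&=\zeta_i^t+\alpha\textstyle\sum_ja_{ij}(\lambda_i^{t+1}-\lambda_j^{t+1}).
\end{aligned}
$$

*Output.* The average $\hat x_i=\frac1T\sum_{t=1}^Tx_i^t$ and the final polyhedron $\mathcal P_i$.

The variables $\lambda_i$ and $\zeta_i$ play the same roles as in [8]. The term $\Delta$ tightens the constraint slightly. If $\bar y=0$, then $\bar\tau\ge s_{\mathcal P_i}(0)=0$ and (4) holds, so the oracle is never called at zero.

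**Remark 4.1.** Centers and shortened lists are computed from stored data, without the oracle and without communication. The tolerance in (2) allows a center to be found by sampling, as in [15]. By Markov's inequality, the mean of $S$ independent copies of $u$ gives a $\delta$-center with probability at least $1-d/(S\delta^2)$. We count oracle calls, stored vertices and rounds, and do not estimate the local arithmetic.

The following theorem concerns one player in isolation. It makes no use of the game.

**Theorem 4.2.** *Run Steps 1 and 2 for a nonempty compact convex set $\mathcal M\subseteq\mathbb B$ on any sequence $(x^t,\lambda^t)\in\mathbb B\times[0,1]$. The sequence may depend on the estimates produced.*

(i) *At most $1+8H$ oracle calls are made. At all times, $\mathcal P$ has at most $1+2d+K$ vertices and $\mathcal Q$ uses at most $2d+K$ half-spaces.*

(ii) *For the final $\mathcal P$ and all $y\in\mathbb B$, $\omega\in\mathcal M$, $\mu\in[0,1]$,*
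$$
\sum_{t=1}^T\Big[\mu\,\omega^\top x^t-\lambda^ts_{\mathcal P}(y)-(\bar w^t)^\top(x^t-y)+\bar\tau^t(\lambda^t-\mu)\Big]\le230\sqrt{TH}. \tag{5}
$$

For comparison, suppose the oracle were called at $x^t$ in every round and all answers were kept. The exact quantities would then make each term in (5) nonpositive. Theorem 4.2 recovers this inequality on average from only $O(n\ln T)$ calls.

The individual bound comes from integrating over the scale $r$. By (1), the potential then depends on $\varphi$ only through a power, so no input sequence can reduce it by more than a factor $T^{O(n)}$.

## 5 Equilibrium Analysis

We now combine (5) with Step 3. One inequality controls both the constraint and the incentive to deviate.

**Lemma 5.1.** *Under Assumption 3.1, suppose $E\le\gamma/4$. For all $y\in\Theta$ and $\mu\in[0,1]$,*
$$
\kappa F(y)^\top(\hat x-y)+\mu\Big(\sum_is_{\mathcal M_i}(\hat x_i)-b+N\Delta\Big)
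\le NE+\Big[\sum_is_{\mathcal P_i}(y_i)-b+N\Delta\Big]^+. \tag{6}
$$

To estimate distances, define
$$
\varrho(g)=\max\{\|x-y\|:\ x,y\in\Theta,\ (F(x)-F(y))^\top(x-y)\le g\}.
$$
If $F$ is strictly monotone, compactness gives $\varrho(g)\to0$ as $g\to0$. If $F$ is $\nu$-strongly monotone, then $\varrho(g)\le\sqrt{g/\nu}$. The main result follows.

**Theorem 5.2.** *Under Assumption 3.1, choose $T$ so that $E\le\gamma/4$, and put $G=24NE/\gamma$.*

(i) *The output $\hat x$ of Algorithm 1 belongs to $\mathcal X(\mathcal M)$ and is an $\varepsilon_T$-GNE, where*
$$\varepsilon_T=G\big(1+[\ln(2/G)]^+\big).$$

(ii) *If $F$ is strictly monotone, then $x^*(\mathcal M)$ and $x^*(\mathcal P)$ exist and are unique, and*
$$\|\hat x-x^*(\mathcal M)\|\le2\varrho(G),\qquad \|x^*(\mathcal P)-x^*(\mathcal M)\|\le4\varrho(G).$$

(iii) *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$, one can choose $T$ so that $G\le\varepsilon^2/8$, the output is an $\varepsilon$-GNE, and every player samples at most*
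$$v=Cn\ln\frac{2nN\chi}{\gamma\varepsilon}$$
*boundary points. Equivalently,*
$$\varepsilon=\frac{2nN\chi}{\gamma}\exp\Big(-\frac{v}{Cn}\Big). \tag{7}$$
*No polyhedron ever has more than $Cn\ln(n+1)$ vertices.*

Part (ii) concerns the object studied in [8], namely the variational GNE of the game with inscribed polyhedrons. The quantity $\sum_iq_i\sqrt{h_i}$ is replaced by $G$, which is exponentially small in $v/n$. The polyhedrons need not be close to the sets $\mathcal M_i$ in the Hausdorff metric.

**Remark 5.1.** The logarithmic bound applies to sampled points. The number of rounds is polynomial: by (i), it is of order $N^2(\chi^2+n)/(\gamma\varepsilon)^2$ up to logarithmic factors. Feasibility is guaranteed for the average $\hat x$, while individual iterates may violate the constraint. The numerical constants have not been optimized.

The exponent in (7) has the best possible order.

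**Theorem 5.3.** *Let $n\ge2$ and $N\ge1$. Consider any deterministic method that knows all data except $\mathcal M_1$ and calls its oracle at most $v$ times. There are a strictly monotone game satisfying Assumption 3.1 with $\gamma=1/(3N)$, and valid oracle answers, for which the output is not an $\varepsilon$-GNE with*
$$\varepsilon=\frac{8^{-v/(n-1)}}{100\sqrt n}.$$

Thus, for small $\varepsilon$, the worst-case number of samples needed by a player is $\Theta(n\ln(1/\varepsilon))$, with absolute constants.

## 6 An Example

We compare fixed and adaptive polyhedrons on a demand response problem that can be analyzed without simulation. Let $n\ge2$, $\Theta_i=\mathcal M_i=\mathbb B$ and $b_i=1/2$. User $i$ has cost $J_i=\frac14\|x_i-\varpi_i\|^2$, where the nominal demand $\varpi_i$ is a unit vector. Assumption 3.1 holds with $\gamma=1/2$.

Suppose inscribed polyhedrons with at most $v$ vertices are fixed before the demands are known. By the Hausdorff bound in [9], the demands can be chosen so that $s_{\mathcal P_i}(\varpi_i)\le1-h$, where $h=\min\{1/2,\,c_nv^{-2/(n-1)}\}$. Then $\varpi/(2(1-h))\in\mathcal X(\mathcal P)$.

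The equilibrium $x^*(\mathcal P)$ is the projection of $\varpi$ onto $\mathcal X(\mathcal P)$, so $\|x^*(\mathcal P)-\varpi\|\le\sqrt N(1-h)/2$. Therefore
$$
\sum_is_{\mathcal M_i}(x_i^*(\mathcal P))\ge\varpi^\top x^*(\mathcal P)\ge b+\frac{Nh}2 .
$$
Keeping the violation below a small $\varepsilon$ thus requires $v\ge c_n'(N/\varepsilon)^{(n-1)/2}$. Table 1 summarizes the comparison.

**Table 1.** Requirements per player in the example.

| Method | Points sampled | Vertices kept | Constraint violation |
|---|---|---|---|
| Fixed inscribed polyhedrons | at least $c_n'(N/\varepsilon)^{(n-1)/2}$ | the same | at most $\varepsilon$ |
| Algorithm 1 | $O(n\ln(nN\chi/\varepsilon))$ | $O(n\ln n)$ | none |

## 7 Conclusion

For monotone games with general convex uncertainty in a coupled constraint, a local renewal rule gives exponential accuracy in the number of boundary points sampled by each player. The polyhedrons stay small, the output is feasible in the worst case, and the number of samples has optimal order. We leave open whether smooth costs allow fewer communication rounds with the same number of samples.

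## Appendix A: Proof of Lemma 4.1

(i) The variable $Y=r\ell(z)$ is a nonzero linear function of $u$. By (2), $\mathbb EY>-\delta\operatorname{sd}(Y)$. Lemma 2.1(i) gives $\Pr\{Y>0\}\ge1/e-1/10>1/4$. This probability is the fraction of $V$ removed by the cut.

(ii) Put $m=\mathbb Er$. Lemma 2.1(ii) gives $\mathbb Er^2\le2m^2$, so $\operatorname{sd}(r)\le m$. Applying (2) to the constant function $1$ and to $\ell$ yields
$$
0.9m\le\beta\le1.1m,\qquad \mathbb E[r\ell(z)]\le\delta\sqrt{\mathbb Er^2}\le2\delta m .
$$
Let $X=r(\ell(z)-a-2\delta)$. The ratio of the new potential to the old one is $\mathbb Ee^X$. Moreover, $\mathbb EX\le-am$ and $|X|\le3.2r$.

Suppose first that $\beta<1/16$. Then $28.8m\le a\le35.2m$ and $3.2m<0.223$. Expanding the exponential and using Lemma 2.1(ii),
$$
\mathbb Ee^X\le1-am+\sum_{k\ge2}(3.2m)^k\le1-28.8m^2+13.2m^2\le1-\frac{a^2}{250}.
$$

Suppose next that $\beta\ge1/16$. Then $a=2$, $X\le-r$ and $m>0.056$. Since $\Pr\{r\ge m\}\ge1/e$,
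$$
\mathbb Ee^X\le1-\frac{1-e^{-m}}e\le1-0.016=1-\frac{a^2}{250}.
$$
In both cases, $1-s\le e^{-s}$ gives the claim.

(iii) Let $Z'$ be the given convex body. The set $\{u\in C(Z):r\varphi(z)\le1\}$ is the intersection of the closed convex set $\{u\in C(Z'):r\varphi(z)\le1\}$ with one half-space of $\mathbb R^d$ for each given half-space. By (1), its volume is $V/d!$, which is finite and positive.

Apply Lemma 2.2, noting that $d\ge5$. Add the set defined by $Z'$ to the selected family if it is missing, which cannot increase the volume. Formula (1) then gives the claim. ∎

## Appendix B: Proof of Theorem 4.2

Write $Z=Z(\mathcal P,\mathcal Q)$ and $V=V(Z,\varphi)$. Let $V_1$ be the initial value of $V$.

*Step 1: a lower bound on the potential.* At all times $\omega^0\in\mathcal P\subseteq\mathcal M$. Since every query has $\|\bar y\|\le1$, also $\mathcal M+\delta\mathbb B\subseteq\mathcal Q$. Hence $Z$ contains
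$$
\{z:\ \|y\|\le1,\ 1\le\tau\le2,\ 0\le\mu\le1,\ w\in\mu(\omega^0+\delta\mathbb B)\}.
$$
This set has volume $\frac14(\delta/2)^n\operatorname{vol}Z_0=\frac14(20T)^{-n}\operatorname{vol}Z_0$.

On $Z_0$, the four terms defining $14\ell$ are bounded in absolute value by $4,4,4,2$. Thus $|\ell|\le1$ and $\varphi\le1+3.2T\le5T$ on $Z_0$. Since $V_1\le(d-1)!\operatorname{vol}Z_0$, formula (1) gives
$$
\ln\frac{V_1}{V}\le d\ln(5T)+\ln4+n\ln(20T)\le H \tag{8}
$$
at every stage.

*Step 2: decrease of the potential.* Suppose (4) fails and the oracle returns $\omega$. The new body satisfies
$$
\tau\ge\omega^\top y,\qquad \bar y^\top w\le\mu(\bar y^\top\omega+\delta).
$$
If $\bar z$ satisfied both inequalities, then $\bar\mu\ge0$ would imply (4). So $\bar z$ violates one of them. By Lemma 4.1(i), the call lowers $\ln V$ by at least $\ln(4/3)>1/4$.

Shortening the lists uses Lemma 4.1(iii) with the body $Z(\{\omega^0\},2\mathbb B)$. It raises $\ln V$ by at most $3d\ln d\le K/8$, and occurs once per $K$ calls. The weight renewal in round $t$, with value $a_t$, lowers $\ln V$ by at least $a_t^2/250$.

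By induction, $V$ stays finite, so all centers are well defined. If $k$ calls have been made after initialization, (8) gives
$$
\frac k8+\frac1{250}\sum_ta_t^2\le H, \tag{9}
$$
where the sum runs over completed rounds. Thus $k\le8H$, and every polyhedron renewal terminates.

After a shortening, at most $2d$ items remain besides $\omega^0$. Each list gains at most $K$ items before the next shortening. This proves (i).

*Step 3: the averaged inequality.* The point $z=(y,s_{\mathcal P}(y),\mu\omega,\mu)$ belongs to the final body $Z$. Finiteness of $V$ implies $\varphi(z)\ge0$. Writing $\ell_t$ for the function used in round $t$, we obtain
$$
\sum_t\ell_t(z)\le1+2\delta T+\sum_ta_t\le1.2+\sqrt{250\,TH},
$$
by (9) and the Cauchy–Schwarz inequality.

Expanding $\ell_t$ shows that the $t$th term of (5) equals $14\ell_t(z)+\bar w^\top\bar y-\bar\mu\bar\tau$, with the center accepted in round $t$. By (4), this is at most $14\ell_t(z)+\delta$. The sum is therefore at most $17+224\sqrt{TH}$. Since $TH>20$, (5) follows. ∎

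## Appendix C: Proof of Lemma 5.1

Since $E\le\gamma/4$, we have $\Delta\le1/2$. Put
$$
e_i^t=b_i-\Delta-\bar\tau_i^t,\qquad p_i=s_{\mathcal P_i}(y_i)-b_i+\Delta,\qquad \bar p=\frac1N\sum_ip_i .
$$
Then $|e_i^t|\le4$ and $|p_i|\le3$. Choose $\xi\perp\mathbf 1$ with $L\xi=p-\bar p\mathbf 1$. It satisfies $\|\xi\|\le3\chi\sqrt N$.

Each block of $\kappa F(x^t)+\bar w^t$ has norm at most $3$. Nonexpansiveness of the projection gives
$$
(\kappa F(x^t)+\bar w^t)^\top(x^t-y)\le\frac{\|x^t-y\|^2-\|x^{t+1}-y\|^2}{2\alpha}+\frac{9\alpha N}2. \tag{10}
$$

The optimality condition for the projection defining $\lambda^{t+1}$ gives
$$
(e^t+L\zeta^t)^\top(\lambda^{t+1}-\mu\mathbf 1)\le\frac{\|\lambda^t-\mu\mathbf 1\|^2-\|\lambda^{t+1}-\mu\mathbf 1\|^2-\|\lambda^{t+1}-\lambda^t\|^2}{2\alpha}.
$$
Add the inequality $(e^t)^\top(\lambda^t-\lambda^{t+1})\le8\alpha N+\|\lambda^{t+1}-\lambda^t\|^2/(2\alpha)$ and use $L\mathbf 1=0$. This yields
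$$
(e^t)^\top(\lambda^t-\mu\mathbf 1)+(\zeta^t)^\top L\lambda^{t+1}\le\frac{\|\lambda^t-\mu\mathbf 1\|^2-\|\lambda^{t+1}-\mu\mathbf 1\|^2}{2\alpha}+8\alpha N. \tag{11}
$$

Since $\|L\lambda^{t+1}\|^2\le N$, the update of $\zeta$ gives
$$
(\xi-\zeta^t)^\top L\lambda^{t+1}\le\frac{\|\zeta^t-\xi\|^2-\|\zeta^{t+1}-\xi\|^2}{2\alpha}+\frac{\alpha N}2. \tag{12}
$$

Sum (10)–(12) over $t$. The right sides total at most
$$
\frac{N(5+9\chi^2)}{2\alpha}+13\alpha NT\le20N\chi\sqrt T .
$$
Now add (5) for every player, choosing $\omega_i\in\mathcal M_i$ with $\omega_i^\top\hat x_i=s_{\mathcal M_i}(\hat x_i)$. All terms containing $\bar w_i^t$ or $\bar\tau_i^t$ cancel, leaving
$$
\begin{aligned}
&\kappa\sum_tF(x^t)^\top(x^t-y)+T\mu\Big(\sum_is_{\mathcal M_i}(\hat x_i)-b+N\Delta\Big)\\
&\qquad+\sum_t\big(\xi^\top L\lambda^{t+1}-p^\top\lambda^t\big)\le20N\chi\sqrt T+230N\sqrt{TH}.
\end{aligned}
$$

By monotonicity, the first term is at least $T\kappa F(y)^\top(\hat x-y)$. The last sum on the left equals
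$$
p^\top(\lambda^{T+1}-\lambda^1)-\bar p\sum_t\mathbf 1^\top\lambda^{t+1}\ge-3N-TN[\bar p]^+ .
$$
Use $3\le3\chi\sqrt T$ and divide by $T$. By (3), this is (6). ∎

## Appendix D: Proof of Theorem 5.2

(i) We first prove feasibility. Let $U=\sum_is_{\mathcal M_i}(\hat x_i)-b+N\Delta$. We must show $U\le N\Delta$, so assume $U>0$. Put
$$
\theta=\frac U{U+N(\gamma-\Delta)},\qquad y=(1-\theta)\hat x+\theta x^\circ .
$$
Since $\Delta\le\gamma/2$, we have $\theta\le2U/(N\gamma)$. Convexity and $\mathcal P_i\subseteq\mathcal M_i$ give
$$
\sum_is_{\mathcal P_i}(y_i)-b+N\Delta\le(1-\theta)U-\theta N(\gamma-\Delta)=0 .
$$
Also, $\kappa F(y)^\top(\hat x-y)\ge-2\kappa N\theta\ge-U/2$. Lemma 5.1 with $\mu=1$ gives $U/2\le NE$, that is, $U\le N\Delta$. Hence $\hat x\in\mathcal X(\mathcal M)$.

Lemma 5.1 with $\mu=0$ gives
$$
F(y)^\top(\hat x-y)\le\frac{NE+N\Delta}\kappa=G\qquad\text{for all }y\in\mathcal X(\mathcal P). \tag{13}
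$$

Let $y=(y_i,\hat x_{-i})\in\mathcal X(\mathcal M)$, and put $\psi(\theta)=J_i(\hat x+\theta(y-\hat x))$ for $\theta\in[0,1]$. The whole segment lies in $\mathcal X(\mathcal M)\subseteq\mathcal X(\mathcal P)$, so (13) gives $-\theta\psi'(\theta)\le G$. In addition, $|\psi'|\le2$. Therefore
$$
J_i(\hat x)-J_i(y)\le\int_0^1\min\{2,G/\theta\}\,d\theta\le G\big(1+[\ln(2/G)]^+\big). \tag{14}
$$

(ii) Both feasible sets are nonempty, compact and convex, which gives existence and uniqueness. Let $x'$ be either $x^*(\mathcal M)$ or $x^*(\mathcal P)$, and put $y=(\hat x+x')/2$. The corresponding feasible set contains $\hat x$, hence $y$. Thus $F(x')^\top(y-x')\ge0$.

Since $y-x'=\hat x-y$, (13) gives $(F(y)-F(x'))^\top(y-x')\le G$. It follows that $\|\hat x-x'\|\le2\varrho(G)$. The triangle inequality gives the second estimate.

(iii) Using $\ln s\le\sqrt s$, we have $H\le32n\sqrt T$ and hence $E\le1400\chi\sqrt n\,T^{-1/4}$. Take
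$$
T=\Big\lceil\Big(\frac{3\cdot10^5\,\chi\sqrt n\,N}{\gamma\varepsilon^2}\Big)^4\Big\rceil .
$$
Then $E\le\gamma\varepsilon^2/(192N)\le\gamma/4$ and $G\le\varepsilon^2/8$. Because $\min\{2,G/\theta\}\le\sqrt{2G/\theta}$, the integral in (14) is at most $2\sqrt{2G}\le\varepsilon$.

Finally, $\ln(20T)$ is at most an absolute multiple of $\ln(2nN\chi/(\gamma\varepsilon))$. Theorem 4.2(i) gives the bounds on sampled points and stored vertices. ∎

## Appendix E: Proof of Theorem 5.3

For $i\ge2$, let $\Theta_i=\mathcal M_i=\{0\}$, $J_i=0$ and $b_i=0$. Write the action of player 1 as $x=(\xi_1,\dots,\xi_{n-1},\eta)$. With $\varepsilon$ as in the statement, set
$$
\Theta_1=\mathbb B,\qquad b=b_1=\frac1{2\sqrt n},\qquad J_1(x)=-\frac\eta2+\varepsilon\|x\|^2 .
$$
The map $F$ is strictly monotone on $\Theta$, and $\|\nabla J_1\|\le1$ on $\mathbb B$.

*Step 1: a family of parameter sets.* Given signs $\sigma_{k,j}\in\{\pm1\}$ for $1\le k\le n-1$ and $j\ge1$, put $c_{k,0}=0$ and
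$$
c_{k,j}=\sum_{l=1}^j\sigma_{k,l}4^{-l},\qquad
f_{k,j}(x)=2^{-j}\Big(|\xi_k-c_{k,j}\eta|-\frac{4^{-j}}3\eta\Big),\qquad f=\sup_{k,j}f_{k,j}.
$$
Since $|c_{k,j}|+4^{-j}/3\le1/3$, each $f_{k,j}$ is the maximum of two linear forms $g^\top x$ with $\|g\|<1$. Let $\mathcal M_1$ be the closed convex hull of the corresponding vectors $(\mathbf e_n+g)/2$, where $\mathbf e_n$ is the last coordinate vector. Then $\mathcal M_1\subseteq\mathbb B$ and
$$s_{\mathcal M_1}(x)=\frac{\eta+f(x)}2.$$

We have $f(-\mathbf e_n)\le1/6$, so $s_{\mathcal M_1}(-\mathbf e_n)\le-5/12$. Hence Assumption 3.1 holds with $\gamma=1/(3N)$.

Let $c_k=\lim_jc_{k,j}$ and $x^\dagger=n^{-1/2}(c_1,\dots,c_{n-1},1)\in\mathbb B$. Since $|c_k-c_{k,j}|\le4^{-j}/3$, we have $f(x^\dagger)\le0$. Thus $x^\dagger$ is feasible.

*Step 2: each call fixes one sign.* Suppose the first $j=j_k$ signs of sequence $k$ have been fixed. For a point $x$, put $A=|\xi_k-c_{k,j}\eta|$. The larger of the two possible values of $f_{k,j+1}(x)$ is
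$$
W_k(x)=2^{-(j+1)}\Big(A+4^{-(j+1)}\big(|\eta|-\tfrac\eta3\big)\Big)
\ge2^{-(j+1)}\Big(A+\tfrac23\,4^{-(j+1)}|\eta|\Big). \tag{15}
$$
For $l\ge j+2$ and any choice of the remaining signs,
$$
f_{k,l}(x)\le2^{-l}\Big(A+\tfrac43\,4^{-(j+1)}|\eta|\Big)\le W_k(x).
$$

On a query $x$, choose $k$ maximizing $\max\{f_{k,1}(x),\dots,f_{k,j_k}(x),W_k(x)\}$. Fix the next sign of sequence $k$ so that $f_{k,j_k+1}(x)=W_k(x)$. For every completion of the signs, $f(x)$ is now attained by the same linear form $g^\top x$, which is already determined. Hence $(\mathbf e_n+g)/2$ is a valid answer for every completion.

*Step 3: the output.* After at most $v$ calls, some sequence has $j_k\le v/(n-1)$. Let $x$ be the action output for player 1. Fix the next sign of that sequence to attain $W_k(x)$, and complete all signs arbitrarily. With $\theta=8^{-v/(n-1)}$, (15) gives $f(x)\ge\theta|\eta|/12$.

If the output is infeasible, it is not an $\varepsilon$-GNE. Otherwise $\eta+f(x)\le n^{-1/2}$. Considering separately $\eta\ge n^{-1/2}/2$ and $\eta<n^{-1/2}/2$, we obtain $n^{-1/2}-\eta\ge\theta/(24\sqrt n)$. Therefore
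$$
J_1(x)-J_1(x^\dagger)\ge\frac\theta{48\sqrt n}-\varepsilon>\varepsilon .
$$
Player 1 gains more than $\varepsilon$ by the feasible deviation $x^\dagger$. ∎
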